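# THE LOSS OF SMOOTHNESS IN THE CONVEXIFICATION OF VECTORIAL OPTIMIZATION PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Introduction.** Zălinescu [11] extended the Fenchel–Rockafellar duality to nonconvex objectives $f$ with values in an order complete space $Z$, by passing to the convex hull $\operatorname{co}f$. His last theorem writes the Kuhn–Tucker conditions with derivatives when the convex constraints are differentiable. One is thus led to ask whether the convex hull of a smooth operator is smooth, and whether the solution of the dual problem is unique and stable.

For $Z=R$, under growth conditions, convexification preserves the classes $C^1$ and $C^{1,\alpha}$, $0<\alpha\le1$ ([1], [5], [6]; see [4] for bounded domains). For convex operators there are theorems on differentiability outside small sets ([2], [7], [10]). We know of no work on the smoothness of the vectorial hull. We show that, when $Z$ is an order complete Banach lattice, convexification may cost derivatives, and we determine how many.

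To exclude effects coming from the boundary or from infinity, we consider objectives on $R^n$ which are compactly supported perturbations of a convex quadratic form. They have smoothness $s=k+\sigma$, that is, class $C^{k,\sigma}$ with $0<\sigma\le1$. We study the relaxed value function $\varphi(y)=\inf\{\operatorname{co}f(x)\mid Sx=y\}$, where $S:R^n\to R^m$ is a linear surjection. If $S$ is the identity then $\varphi=\operatorname{co}f$. In all cases $\partial\varphi(y)$ is the set of dual solutions. Put
$$d=n\ \text{ if }m\ge2,\qquad d=n-1\ \text{ if }m=1.$$
For $Z=L^p(0,1)$, $1\le p<\infty$, the answer is complete. Each property below holds for all such objectives when $s$ exceeds the threshold, and fails for some of them when $s$ is smaller.

| Property of $\varphi$ | Threshold for $s$ | The threshold itself suffices |
|---|---|---|
| existence | $n/p$ | iff $p=1$ |
| differentiability | $1+d/p$ | iff it is an integer and $d\ge2$ |
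| $C^{1,\alpha}$, $0<\alpha<1$ | $1+\alpha+d/p$ | always |
| $C^{1,1}$ | $2+d/p$ | iff $p=1$ or $d=0$ |

There are four sections. The first contains the notation and the tools. The second gives sufficient conditions, and the third proves their necessity. The main result is Theorem 3.2, which characterizes the $C^{1,\alpha}$ and $C^{1,1}$ regularity for every order complete Banach lattice. It shows that, for $n\ge2$, convexification preserves these classes exactly when $Z$ is isomorphic to an AM-space. The fourth section treats the critical smoothness. There we obtain a logarithmic modulus of continuity for $\varphi'$ in $p$-convex lattices and prove the second line of the table. Mere differentiability is not characterized for general lattices; it already behaves differently in $\ell^p$ and in $L^p(0,1)$.

**1. Preliminary Notions and Results.** Throughout, $Z\ne\{0\}$ is an order complete Banach lattice. Derivatives and integrals are taken in norm, $B(x,\rho)$ is the closed Euclidean ball, and
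$$\Delta_hw(x)=w(x+h)+w(x-h)-2w(x).$$
The sign $\lesssim$ denotes an inequality up to a constant which may depend on the data, but not on the variable points and scales.

**Definition 1.1.** *Let $s=k+\sigma$, with $k\ge0$ an integer and $0<\sigma\le1$. An operator belongs to $\Lambda^s$ if it is $k$ times continuously differentiable and its derivatives of order $k$ are locally $\sigma$-Hölder. The class $\mathcal F^s$ consists of the operators $f=q+g:R^n\to Z$, where $q(x)=\sum x_ix_jq_{ij}$ takes its values in $Z^+$ and $g\in\Lambda^s$ has compact support.*

Thus $\Lambda^1$ is the Lipschitz class and $\Lambda^2=C^{1,1}$. We write $|g|_s$ for the largest Hölder constant of the derivatives of order $k$. This is a complete norm on the operators of $\Lambda^s$ supported in a fixed ball.

As in [11], $\operatorname{co}f(x)=\inf\{z\mid(x,z)\in\operatorname{co}(\operatorname{epi}f)\}$, provided all these infima exist, and $f^c(U)=\sup_x(Ux-f(x))$. The primal and dual problems are
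$$(\mathrm P_y)\quad\inf\{f(x)\mid Sx=y\},\qquad(\mathrm D_y)\quad\sup_T\,[Ty-f^c(T\circ S)],$$
where $T$ runs over the operators in $L(R^m,Z)$ for which $f^c(T\circ S)$ exists. We shall use the fact that a convex operator from $R^m$ into $Z$ has a subgradient at every point ([12], [11, Th. 1.1]).

**Proposition 1.1.** *Let $f=q+g\in\mathcal F^s$. Then $\operatorname{co}f$ exists iff $g$ is bounded below in $Z$. In this case $\varphi$ exists, it is the greatest convex operator satisfying $\varphi\circ S\le f$, and $\partial\varphi(y)$ is the set of solutions of $(\mathrm D_y)$.*

*Proof.* If $\operatorname{co}f$ exists, then $f$ has an affine minorant. This minorant and $q$ are order bounded on the support of $g$, so $g$ is bounded below. Conversely, a lower bound for $g$ is one for $f$, so all the infima exist. The convexity and maximality of $\varphi$ follow from [11, Prop. 1.4], applied to $\{(Sx,z)\mid(x,z)\in\operatorname{co}(\operatorname{epi}f)\}$.

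By maximality, $\varphi^c(T)=f^c(T\circ S)$. Finally, $Ty-\varphi^c(T)\le\varphi(y)$, with equality exactly on the nonempty set $\partial\varphi(y)$. ∎

**Lemma 1.1.** *Suppose that $\varphi$ exists.*

(*i*) *Let $c_j>0$ and $v_j\in R^n$ be finite in number. If $\sum c_j\Delta_{v_j}f\le z$ on $R^n$, then $\sum c_j\Delta_{Sv_j}\varphi\le z$ on $R^m$.*

(*ii*) *Let $m=1$, $h>0$, $Sv=2h$ and $z\ge0$. If $\Delta_vf(x)\le z$ whenever $|Sx-y|\le h$, then $\Delta_h\varphi(y)\le z$.*

*Proof.* (*i*) The operator
$$y\mapsto\Big(\sum c_j[\varphi(y+Sv_j)+\varphi(y-Sv_j)]-z\Big)\Big/\Big(2\sum c_j\Big)$$
is convex, and its composition with $S$ is at most $f$. Hence it is at most $\varphi$.

(*ii*) Let $\ell$ be the affine operator which agrees with $\varphi$ at $y\pm h$. Then $\ell\le\varphi$ outside $(y-h,y+h)$, so $\ell(Sx)\le f(x)$ if $|Sx-y|\ge h$. If $|Sx-y|<h$, both points $Sx\pm2h$ lie outside this interval, and
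$$2\ell(Sx)\le f(x+v)+f(x-v)\le2f(x)+z.$$
Therefore $\ell-z/2\le\varphi$. Evaluate this at $y$. ∎

**Lemma 1.2.** *Let $\omega$ be nondecreasing with $\omega(0+)=0$. Suppose that $\|\Delta_h\varphi(y)\|\le|h|\omega(|h|)$ for all $y$ and $0<|h|\le1/2$. Then $\varphi$ is Fréchet differentiable, $\partial\varphi(y)=\{\varphi'(y)\}$, and $\|\varphi'(y)-\varphi'(y')\|\le4\omega(2|y-y'|)$ for $0<|y-y'|\le1/4$.*

*Proof.* Take any $T_y\in\partial\varphi(y)$ and put $E(y,h)=\varphi(y+h)-\varphi(y)-T_yh$. Then $0\le E(y,h)\le\Delta_h\varphi(y)$, so $T_y=\varphi'(y)$. For the last assertion take $|h|=|y-y'|$ in
$$(T_{y'}-T_y)h=E(y,y'-y+h)-E(y,y'-y)-E(y',h).\qquad∎$$

The geometry of $Z$ enters through
$$u(N)=\sup\{\|z_1\vee\dots\vee z_N\|\mid z_i\ge0,\ \|z_i\|\le1\},\qquad\gamma=\inf_{N\ge2}\frac{\log u(N)}{\log N}.$$
Using band projections, one may take the $z_i$ pairwise disjoint. The function $u$ is nondecreasing, $1\le u(N)\le N$, and $u(MN)\le u(M)u(N)$. Hence
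$$0\le\gamma\le1,\qquad N^\gamma\le u(N)=N^{\gamma+o(1)}.\tag{1.1}$$
For $L^p(0,1)$ and $\ell^p$ one has $u(N)=N^{1/p}$. The function $u$ is bounded iff $Z$ is lattice isomorphic to an AM-space (see [8, §1.d]). This is the case when $\operatorname{int}Z^+\neq\emptyset$.

For an operator $w$ and a set $A$ put $[w]_A=\|\sup_{x\in A}|w(x)|\,\|$, with the value $+\infty$ if the supremum does not exist. We omit $A$ when it is the whole space. This quantity is countably subadditive for pointwise convergent series, and
$$[w]_{A_1\cup\dots\cup A_N}\le u(N)\max_i[w]_{A_i}.\tag{1.2}$$
For a $C^1$ operator on a compact interval $I$ we have, in the order of $Z$,
$$|w(x)|\le|I|^{-1}\int_I|w|+\int_I|w'|\qquad(x\in I).\tag{1.3}$$
The first term may be omitted if $w$ vanishes somewhere in $I$. In particular, for a compactly supported $C^n$ operator on $R^n$,
$$[w]\le\int\|\partial_1\cdots\partial_nw\|.\tag{1.4}$$

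Let $\chi\in C_c^\infty(R^n)$ have integral one and vanishing moments of orders $1,\dots,k$. For compactly supported $g\in\Lambda^s$ put $G_j=g*2^{jn}\chi(2^j\cdot)$, $g_0=G_0$ and $g_j=G_j-G_{j-1}$. Then $g=\sum g_j$ uniformly, and all these operators are supported in a fixed ball.

**Lemma 1.3.** *For every multi-index $\beta$ and every cube $Q$ of side $2^{-j}$ parallel to the axes, $[\partial^\beta g_j]_Q\lesssim2^{j(|\beta|-s)}$.*

*Proof.* For $j\ge1$, the kernel which gives $\partial^\beta g_j$ annihilates the polynomials of degree at most $k$. Its $L^1$ norm is $O(2^{j|\beta|})$ and its support has radius $O(2^{-j})$. Taylor's formula gives $\|\partial^\beta g_j(x)\|\lesssim2^{j(|\beta|-s)}$ for all $\beta$, and this is obvious for $j=0$. Now apply (1.3) in each variable. ∎

**2. Sufficient Conditions.** Recall that $Z$ has the *Levi property* if every norm bounded, upward directed subset of $Z^+$ has a supremum. The spaces $L^p(0,1)$ have it.

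**Theorem 2.1.** *Every $f\in\mathcal F^s$ has a convex hull if $s>n\gamma$. The same is true if $s=n$ and $Z$ has the Levi property.*

*Proof.* By Lemma 1.3 and (1.2), $[g_j]\lesssim2^{-js}u(2^{jn})$. Therefore, by (1.1),
$$[g]<\infty\quad\text{and}\quad[g-G_j]\to0\qquad\text{if }s>n\gamma.\tag{2.1}$$
If $s=n$, the derivatives of order $n$ of $G_j$ are uniformly bounded, so $\sup_j[G_j]<\infty$ by (1.4). Passing to the limit, the finite suprema of values of $|g|$ are bounded in norm. The Levi property makes $g$ order bounded. In both cases Proposition 1.1 applies. ∎

For $1<t\le2$ consider the condition
$$(\mathrm C_t)\qquad\begin{cases}u(N^d)=O(N^{s-t}),&\text{if }1<t<2,\\[2pt] s>2+d\gamma,\ \text{ or }\ s\ge2+d,\ \text{ or }\ (s\ge2\text{ and }u\text{ is bounded}),&\text{if }t=2.\end{cases}$$

**Theorem 2.2.** *If $(\mathrm C_t)$ holds, then for every $f\in\mathcal F^s$ the operator $\varphi$ exists and belongs to $\Lambda^t$, and $\varphi'(y)$ is the unique solution of $(\mathrm D_y)$.*

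*Proof.* The condition implies $s\ge t+d\gamma>n\gamma$, so $\varphi$ exists. Let $\delta=2^{-J}$ and $\delta/2<|h|\le\delta$. Put $\Sigma=R^n$ if $m\ge2$, and $\Sigma=\{x\mid|Sx-y|\le\delta\}$ if $m=1$. Since $\Delta_vq=2q(v)$, Lemma 1.1 gives
$$\|\Delta_h\varphi(y)\|\lesssim\delta^2+[\Delta_vg]_\Sigma$$
for some $v$ with $|v|\lesssim\delta$. By Lemma 1.2 it suffices to prove that $[\Delta_vg]_\Sigma\lesssim\delta^t$.

Let $\Sigma'$ be the intersection of the closed $|v|$-neighborhood of $\Sigma$ with a ball containing the supports of all $g_j$. For $j\le J$ it is covered by $O(2^{jd})$ cubes of side $2^{-j}$. Hence
$$[\Delta_vg_j]_\Sigma\lesssim\delta^2\sum_{|\beta|=2}[\partial^\beta g_j]_{\Sigma'}\lesssim\delta^22^{j(2-s)}u(2^{jd}).$$
For $j>J$ it is covered by $O(2^{Jd}2^{(j-J)n})$ such cubes, so
$$[\Delta_vg_j]_\Sigma\le4[g_j]_{\Sigma'}\lesssim2^{-js}u(2^{Jd})u(2^{(j-J)n}).$$
As $s>n\gamma$, the sum over $j>J$ is $O(2^{-Js}u(2^{Jd}))$. Thus
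$$[\Delta_vg]_\Sigma\lesssim\delta^2\sum_{j=0}^J2^{j(2-s)}u(2^{jd}).\tag{2.2}$$
This settles the case $t<2$ and the case $t=2$, $s>2+d\gamma$.

Let $s\ge2+d$ and $w=\Delta_vg$. If $d=n$, then $\|\partial_1\cdots\partial_nw\|\lesssim\delta^2$ and we apply (1.4). If $d=n-1$, choose coordinates in which $Sx=x_1$. By (1.3),
$$[w]_\Sigma\le(2\delta)^{-1}\int_\Sigma\|\partial_2\cdots\partial_nw\|+\int_\Sigma\|\partial_1\cdots\partial_nw\|.$$
The integrands are $O(\delta^2)$ and $O(\delta)$, respectively, and their supports meet $\Sigma$ in measure $O(\delta)$. So $[w]_\Sigma\lesssim\delta^2$.

Finally let $u$ be bounded and $s\ge2$. Then $M=\max\|w\|\lesssim\delta^2$. Choose finite $2^{-i}M$-nets in the compact range of $w$, starting with $\{0\}$ for $i=0$. Every value of $w$ is the sum of a series whose $i$-th term, $i\ge1$, belongs to a fixed finite set of vectors of norm at most $3\cdot2^{-i}M$. Hence $[w]\le3M\sup u\lesssim\delta^2$. ∎

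*Remark 2.1.* For $Z=L^p$, the first assertion of Theorem 2.1 is a form of Kolmogorov's criterion, or of the Sobolev embedding, and is not new. The chaining used above comes from that theory; see [9] for sharp results. Lemma 1.1 (*i*) adapts the usual proof that semiconcavity passes to scalar convex envelopes.

*Remark 2.2.* If $f$ is convex, then $\Delta_{Sv}\varphi(y)\le\sup\{\Delta_vf(x)\mid Sx=y\}$. The proof of (2.2) then works with $n-m$ in place of $d$, and $\varphi\in\Lambda^t$ whenever $s>\max\{n\gamma,\,t+(n-m)\gamma\}$. Any further loss for $m\ge2$ is therefore caused by nonconvexity.

**3. Necessary Conditions.** We first distribute disjoint elements of $Z$ over a grid. Let $Q\subset R^n$ be a closed unit cube of dimension $d\ge1$, and let $Q_J\subset Q$ be a grid of mesh $2^{-J}$ with $2^{Jd}$ points.

**Lemma 3.1.** *Suppose that either* (*a*) *$\theta\ge0$ and $u(N)\ne O(N^\theta)$, or* (*b*) *$\theta=\gamma>0$ and $u(N)=O(N^\theta)$. Then there are integers $J_\nu\to\infty$ and elements $z_{\nu,\xi}\ge0$ ($\nu\ge1$, $\xi\in Q_{J_\nu}$), all pairwise disjoint, such that $\mu_\nu(A)=\sum_{\xi\in A}z_{\nu,\xi}$ and $e_\nu=\mu_\nu(Q)$ satisfy $1/3\le\|e_\nu\|\le1$ and*
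$$\|\mu_\nu(B(x,2^{-j}))\|\le\eta_{\nu,J_\nu-j}\,2^{-jd\theta}\qquad(x\in R^n,\ 0\le j\le J_\nu).\tag{3.1}$$
*Here the numbers $\eta_{\nu,l}$ are uniformly bounded. In case* (*a*), *moreover, $\eta_{\nu,l}\to0$ as $\nu\to\infty$ for each $l$.*

*Proof.* For a band $B$ let $u_B$ and $\gamma_B$ be the corresponding quantities. Call $B$ *large* if $u_B(N)\neq O(N^\theta)$ in case (*a*), and if $\gamma_B=\theta$ in case (*b*). The space $Z$ is large. Since $u_{B'\oplus B''}\le u_{B'}+u_{B''}$, one of the two summands in a band decomposition of a large band is large.

At step $\nu$ we have a large band $B$ disjoint from all elements already chosen. Put $\rho(l)=u_B(2^{ld})2^{-ld\theta}$. In case (*a*) this sequence is unbounded, and we choose $J\ge\nu$ with $\rho(J)=\max_{l\le J}\rho(l)\ge\max\{\nu,6\}$. In case (*b*), by (1.1), it lies between $1$ and a constant independent of $B$, and we choose any $J\ge\nu$ with $u_B(2^{Jd})\ge6$.

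Take disjoint $z_\xi\in B^+$, $\xi\in Q_J$, with
$$\Big\|\sum z_\xi\Big\|=1,\qquad\|z_\xi\|\le2/u_B(2^{Jd})\le1/3.$$
A ball of radius $2^{-j}$ contains at most $3^d2^{(J-j)d}$ grid points. Hence (3.1) holds with $J_\nu=J$ and $\eta_{\nu,l}=2\cdot3^d\rho(l)/\rho(J)$. These numbers are uniformly bounded, and in case (*a*) they are at most $2\cdot3^d2^{ld}/\nu$.

Add the $z_\xi$ one at a time until the sum first has norm at least $1/3$. Its norm is then at most $2/3$, so the sum of the remaining elements also has norm at least $1/3$. Decompose $B$ into two bands containing these two groups. Reserve a large one for the next step and replace by zero the $z_\xi$ which lie in it. The resulting family is $(z_{\nu,\xi})$. ∎

Let $\psi(x)=\exp(-|x|^2/(1-|x|^2))$ for $|x|<1$, and $\psi(x)=0$ otherwise. Then $\psi(0)=1$ and $1-\psi(x)\ge\min\{|x|^2,1\}$. Given numbers $a_j>0$, put
$$p_\nu(x)=\sum_\xi\sum_{j=0}^{J_\nu}a_j\psi(2^j(x-\xi))z_{\nu,\xi}.$$

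**Lemma 3.2.** *One has*
$$|p_\nu|_s\lesssim\sum_{j=0}^{J_\nu}a_j2^{j(s-d\theta)}\eta_{\nu,J_\nu-j}.\tag{3.2}$$
*If $\theta>0$ and $a_j=2^{j(d\theta-s)}$, then also*
$$|p_\nu|_s\lesssim u(J_\nu+1).\tag{3.3}$$

*Proof.* The increment between $x$ and $x'$ of a derivative of order $k$ of $\psi(2^j(\cdot-\xi))$ is $O(2^{js}|x-x'|^\sigma)$. It vanishes unless $\xi\in B(x,2^{-j})\cup B(x',2^{-j})$. Therefore
$$|p_\nu|_s\lesssim\sup_x\Big\|\sum_{j=0}^{J_\nu}a_j2^{js}\mu_\nu(B(x,2^{-j}))\Big\|,\tag{3.4}$$
and (3.2) follows from (3.1).

For (3.3), partition $B(x,1)$ into the rings $A_j=B(x,2^{-j})\setminus B(x,2^{-j-1})$, $j<J_\nu$, and the central ball $A_{J_\nu}$. Summing geometric progressions, we bound the sum in (3.4) by a constant multiple of $\sum_j2^{jd\theta}\mu_\nu(A_j)$. This is a sum of $J_\nu+1$ disjoint elements with uniformly bounded norms. ∎

**Theorem 3.1.** *If $s\le n\gamma$ and $s<n$, then some $f\in\mathcal F^s$ has no convex hull. Consequently, when $Z$ has the Levi property, all $f\in\mathcal F^s$ have convex hulls iff $s>n\gamma$ or $s\ge n$.*

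*Proof.* Use the two lemmas with a cube of dimension $n$, $\theta=\gamma$ and $a_j=1$. If $s<n\gamma$, then $|p_\nu|_s=O(1)$ by (3.2). If $s=n\gamma$, then $\gamma<1$ and $|p_\nu|_s=o(J_\nu)$ by (3.3). In either case there are $\lambda_\nu\ge0$ with $\sum\lambda_\nu|p_\nu|_s<\infty$ and $\sup\lambda_\nu J_\nu=\infty$.

Let $f=-\sum\lambda_\nu p_\nu$. If $f\ge-z$, evaluation at the grid points gives $z\ge\lambda_\nu J_\nu z_{\nu,\xi}$ for all $\xi$, and so $z\ge\lambda_\nu J_\nu e_\nu$. This is impossible, since $\|e_\nu\|\ge1/3$. ∎

To produce singularities of $\varphi$ we place two wells at $\xi$ and $-\xi$ in the band of $z_{\nu,\xi}$. The wells are spread over the cube, which keeps $f$ smooth in norm. Convexification joins them by segments which all pass through the origin.

We may suppose that $\|S\|\le1$. For $d\ge1$, choose $Q$ and $h_0\in R^m$ so that
$$|\xi|>1,\qquad\operatorname{dist}(h_0,RS\xi)\ge1\qquad(\xi\in Q),\tag{3.5}$$
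where $RS\xi$ is the linear span of $S\xi$. For $m=1$, take $Q\subset\ker S$ and $h_0=1$. For $m\ge2$, take $Q$ far away in a direction $x_0\notin\ker S$, and take $h_0\perp Sx_0$ with $|h_0|=2$.

Fix a smooth function $b\ge1$ which equals $1$ on the closed unit neighborhood of $Q\cup(-Q)$ and equals $|x|^2$ for large $|x|$.

**Lemma 3.3.** *In the setting of Lemma 3.1 put $r_\nu=2^{-J_\nu}$. Take either $a_j=2^{-j}$ and $\kappa_\nu=1/2$, or $a_j=4^{-j}$ and $\kappa_\nu=J_\nu r_\nu$. Let $\omega$ be a positive function such that*
$$(1+|p_\nu|_s)\,\omega(r_\nu)/\kappa_\nu\to0.\tag{3.6}$$
*Then there is $f\in\mathcal F^s$, $f\ge0$, for which $\|\Delta_{2rh_0}\varphi(0)\|\ne O(r\omega(r))$ as $r\downarrow0$.*

*Proof.* We omit for a moment the index $\nu$. Let $A=\sum_{j\le J}a_j\le2$ and $W(x)=\sum_{j\le J}a_j(1-\psi(2^jx))$. We claim that $W(x)\ge\kappa|x|$ for $r\le|x|\le1$.

Indeed, let $2^{-i}\le|x|\le2^{1-i}$ with $1\le i\le J$. For the first choice of $a_j$, the term $j=i$ is at least $|x|/2$. For the second, each term with $j<i$ is at least $|x|^2$, so $W(x)/|x|\ge i2^{-i}\ge J2^{-J}$. This proves the claim, and shows in particular that $A\ge\kappa$.

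Put
$$F_\xi(x)=Ab(x)-\sum_{j\le J}a_j\big[\psi(2^j(x-\xi))+\psi(2^j(x+\xi))\big].\tag{3.7}$$
This function equals $W(x\mp\xi)$ on $B(\pm\xi,1)$ and $Ab(x)$ elsewhere. So $F_\xi\ge0$, $F_\xi(\pm\xi)=0$, and, with $c>0$ depending only on $b$ and $Q$,
$$F_\xi(x)\ge c\kappa\big(\operatorname{dist}(x,\{\xi,-\xi\})-r\big)\ge c\kappa\big(\operatorname{dist}(Sx,RS\xi)-r\big).\tag{3.8}$$

Let $f_\nu(x)=\sum_\xi F_\xi(x)z_{\nu,\xi}=A_\nu b(x)e_\nu-p_\nu(x)-p_\nu(-x)$. By (3.6) there are $\lambda_\nu\ge0$ with
$$\sum\lambda_\nu(1+|p_\nu|_s)<\infty,\qquad\sup\lambda_\nu\kappa_\nu/\omega(r_\nu)=\infty.$$
Then $f=\sum\lambda_\nu f_\nu$ belongs to $\mathcal F^s$ and is nonnegative.

We have $0\le\varphi(0)\le(f(\xi)+f(-\xi))/2$, so $\varphi(0)$ is disjoint from every $z_{\nu,\xi}$. It also lies in the band generated by these elements, and hence $\varphi(0)=0$. By (3.8) and the maximality of $\varphi$,
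$$\varphi(y)\ge c\lambda_\nu\kappa_\nu\sum_\xi\big(\operatorname{dist}(y,RS\xi)-r_\nu\big)z_{\nu,\xi}.$$
Now (3.5) gives $\Delta_{2r_\nu h_0}\varphi(0)\ge2c\lambda_\nu\kappa_\nu r_\nu e_\nu$, and the conclusion follows. ∎

**Theorem 3.2.** *Let $Z\neq\{0\}$ be an order complete Banach lattice, $S:R^n\to R^m$ a linear surjection, $s>0$ and $1<t\le2$. The following statements are equivalent:*

(*i*) *for every $f\in\mathcal F^s$, the operator $\varphi$ exists and belongs to $\Lambda^t$;*

(*ii*) *condition $(\mathrm C_t)$ holds.*

*Proof.* Theorem 2.2 gives (*ii*)$\Rightarrow$(*i*). Suppose that $(\mathrm C_t)$ fails. It suffices to find $f\in\mathcal F^s$ with $f\ge0$ and $\|\Delta_h\varphi(0)\|\neq O(|h|^t)$.

If $s<t$, choose $\max\{s,1\}<s'<t$ and $z>0$. Let $f=Fz$, where $F=|x|^{s'}$ near the origin, $F$ is smooth and positive elsewhere, and $F=|x|^2$ for large $|x|$. Then $\varphi(0)=0$ and $\varphi(y)\ge c|y|^{s'}z$ for some $c>0$. This settles also the case $d=0$, in which $(\mathrm C_t)$ means $s\ge t$.

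Let now $d\ge1$ and $\theta=(s-t)/d\ge0$. If $u(N)\ne O(N^\theta)$, use case (*a*) of Lemma 3.1 and $a_j=2^{-j}$. By (3.2) and dominated convergence,
$$r_\nu^{t-1}|p_\nu|_s\lesssim\sum_{l=0}^{J_\nu}2^{-l(t-1)}\eta_{\nu,l}\to0.$$
So (3.6) holds with $\omega(r)=r^{t-1}$.

There remains the case $u(N)=O(N^\theta)$. Then $\gamma\le\theta$, and the failure of $(\mathrm C_t)$ forces $t=2$ and $0<\theta=\gamma<1$. Use case (*b*) and $a_j=4^{-j}=2^{j(d\theta-s)}$. By (3.3), $|p_\nu|_s\lesssim u(J_\nu+1)=o(J_\nu)$. So (3.6) holds with $\omega(r)=r$. ∎

Taking $s=t$ and $S$ the identity, we obtain the following.

**Corollary 3.1.** *Let $1<t\le2$. The hull $\operatorname{co}f$ exists and belongs to $\Lambda^t$ for every $f\in\mathcal F^t$ iff $n=1$ or $Z$ is lattice isomorphic to an AM-space.*

*Remark 3.1.* Thus the scalar Hölder results of [5], [6] extend to the present class of objectives under the hypothesis $\operatorname{int}Z^+\ne\emptyset$ used in [11, §4]. Already in the plane they fail for $\ell^p$ and $L^p(0,1)$, for every $1\le p<\infty$.

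*Remark 3.2.* The Levi property cannot be dropped from the second assertion of Theorem 2.1. Let $Z$ be the $c_0$-sum of the spaces $\ell^1_N$, and let the $N$-th block of $f(x)$, $x\in R$, be $(-N^{-1}\psi(Nx-i))_{1\le i\le N}$. Then $f\in\mathcal F^1$, but every block of a lower bound for $f$ would have norm at least one.

**4. The Critical Case.** Let $1\le p<\infty$ and $1/p+1/p'=1$. The lattice $Z$ is *$p$-convex* [8, §1.d] if, for some $M$ and all finite families $(z_i)$,
$$\Big\|\sup\Big\{\sum c_iz_i\ \Big|\ \|c\|_{p'}\le1\Big\}\Big\|\le M\Big(\sum\|z_i\|^p\Big)^{1/p}.$$
The spaces $L^p$ and $\ell^p$ are $p$-convex. In a $p$-convex lattice $u(N)\le MN^{1/p}$, and
$$[K*w]\le2M\|K\|_{p'}\|w\|_{L^p(R^n,Z)}\tag{4.1}$$
for scalar kernels $K$. For simple $w$ this follows, with constant $M$, from Hölder's inequality. A general $w$ is the sum of a series of simple functions whose norms add up to at most $2\|w\|$.

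We also need Sobolev's integral representation. Let $l\ge1$ be an integer, let $w$ be smooth with compact support, and let $\Omega$ be a smooth probability density on the unit sphere. Averaging Taylor's formula over the rays issuing from $x$, we get
$$w=\sum_{|\beta|=l}k_\beta*\partial^\beta w,\qquad k_\beta(x)=\frac{l}{\beta!}\,\frac{x^\beta}{|x|^n}\,\Omega\Big(\frac x{|x|}\Big).\tag{4.2}$$
For a measure $\zeta$, let $\zeta_j$ denote its image under $x\mapsto2^{-j}x$.

**Lemma 4.1.** *Let $Z$ be $p$-convex, let $n\ge2$, and suppose that $s=1+n/p$ is an integer. Let $g\in\Lambda^s$ have compact support, and let $\zeta$ be an even probability measure on $B(v,|v|/2)\cup B(-v,|v|/2)$. Then*
$$\Big[\sum_{j=1}^J2^j(\zeta_j*g-g)\Big]\lesssim J^{1-1/p},$$
*uniformly in $\zeta$ and for $|v|$ in a compact subset of $(0,\infty)$.*

*Proof.* By (2.1) it suffices to prove the estimate uniformly for the operators $G_i$, whose derivatives of order $s$ are bounded in $L^p(R^n,Z)$.

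Use (4.2) with $l=s$. For $\Omega$ take a rotation of a fixed density, supported in the directions which make angles greater than $\pi/3$ with both $v$ and $-v$. This is possible because $n\ge2$. The kernel $k_\beta$ is homogeneous of degree $s-n=1-n/p'$. With $L=\zeta*k_\beta-k_\beta$, the kernel which acts on $\partial^\beta G_i$ is therefore
$$K(x)=\sum_{j=1}^J2^{jn/p'}L(2^jx).$$

The function $L$ is locally in $L^{p'}$. Near the origin it equals $-k_\beta$, by the choice of $\Omega$. At infinity it is $O(|x|^{-1-n/p'})$, since $\zeta$ is even. So its $L^{p'}$ norm on the ring $\{2^a\le|x|<2^{a+1}\}$ is $O(2^{-|a|})$ for all integers $a$.

The norm of $K$ on this ring is then $O(\sum_{j=1}^J2^{-|a+j|})$. These numbers are uniformly bounded, and their sum over $a$ is $O(J)$. Thus $\|K\|_{p'}\lesssim J^{1/p'}$, and (4.1) applies. ∎

**Theorem 4.1.** *Let $Z$ be $p$-convex, let $n\ge2$, and suppose that $s=1+n/p$ is an integer. For every $f\in\mathcal F^s$, the operator $\varphi$ exists and is differentiable, $\varphi'(y)$ is the unique solution of $(\mathrm D_y)$, and*
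$$\|\varphi'(y)-\varphi'(y')\|\lesssim\big|\log|y-y'|\big|^{-1/p}\qquad(0<|y-y'|\le1/4).$$
*If $m\ge2$ and $\gamma=1/p$, the exponent $1/p$ cannot be increased.*

*Proof.* The existence follows from $s>n/p\ge n\gamma$. Let $2^{-J-1}<|h|\le2^{-J}$ with $J\ge1$, and let $v$ be the image of $h/|h|$ under a fixed linear right inverse of $S$. By convexity, $\tau^{-1}\Delta_{\tau Sv}\varphi(y)$ is nondecreasing in $\tau>0$. Together with Lemma 1.1 (*i*), this gives
$$0\le\frac J{|h|}\Delta_h\varphi(y)\le\sum_{j=1}^J2^j\Delta_{2^{-j}Sv}\varphi(y)\le2q(v)+\sup_x\Big|\sum_{j=1}^J2^j\Delta_{2^{-j}v}g(x)\Big|.$$
Apply Lemma 4.1 to the measure with mass $1/2$ at each of $\pm v$. We obtain $\|\Delta_h\varphi(y)\|\lesssim|h|J^{-1/p}$, and Lemma 1.2 gives the asserted regularity.

For the last statement use Lemma 3.1 (*b*) with $\theta=1/p$, and take $a_j=2^{-j}$. By (3.3), $|p_\nu|_s\lesssim J_\nu^{1/p}$. Hence (3.6) holds for $\omega(r)=|\log r|^{-a}$ whenever $a>1/p$. ∎

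**Theorem 4.2.** *Let $Z=L^p(0,1)$, $1\le p<\infty$. The following statements are equivalent:*

(*i*) *for every $f\in\mathcal F^s$, the operator $\varphi$ exists and is everywhere differentiable;*

(*ii*) *for every $f\in\mathcal F^s$ and every $y$, the problem $(\mathrm D_y)$ has exactly one solution;*

(*iii*) *$s>1+d/p$, or $s=1+d/p$ is an integer and $d\ge2$.*

*Proof.* A differentiable convex operator has only one subgradient at each point [11, (4.6)], so (*i*) implies (*ii*).

(*ii*)$\Rightarrow$(*iii*). Suppose that (*iii*) fails. If $d=0$, then $s\le1$, and we use the first example in the proof of Theorem 3.2 with $s'=1$.

Let $d\ge1$, and suppose that $s<1+d/p$ or that $s=1+d/p$ is not an integer. Identify $Z$ with $L^p(Q)$. Put $f(x)(\xi)=F_\xi(x)$, where $a_j=2^{-j}$ and $J=\infty$ in (3.7). The derivatives of order $l$ of the $j$-th term have norm $O(2^{j(l-1-d/p)})$ in $Z$. If $s<1+d/p$, the series converges in the norm $|\cdot|_s$. In the other case $0<\sigma<1$, and the increments of the derivatives of order $k$ of the series are at most a constant times
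$$\sum_j2^{-j\sigma}\min\{1,2^j|x-x'|\}\lesssim|x-x'|^\sigma.$$
So $f\in\mathcal F^s$.

Since $f$ is even, $0\le\varphi(0)\le f(x)$ for all $x$. Each $F_\xi$ is continuous and vanishes at $\xi$. Letting $x$ run over a countable dense subset of $Q$, we get $\varphi(0)=0$. Inequality (3.8) holds with $r=0$ and $\kappa=1/2$. Let $N(\xi)$ be the normalized component of $h_0$ orthogonal to $S\xi$, and put $(Ty)(\xi)=\frac c2\langle y,N(\xi)\rangle$. Then $T$ and $-T$ are distinct elements of $\partial\varphi(0)$.

The only case left is $d=p=1$, $s=2$. Then $n=2$, and we may take $Sx=x_1$. Put
$$H(x)(\xi)=\max\{|x_1|,|x_2-\xi|\}\qquad(0<\xi<1).$$
By dominated convergence, the partial derivatives of $H$ are
$$\operatorname{sgn}(x_1)\,1_{\{|x_2-\xi|<|x_1|\}}\quad\text{and}\quad\operatorname{sgn}(x_2-\xi)\,1_{\{|x_2-\xi|>|x_1|\}}.$$
Both are Lipschitz maps of $x$ into $L^1(0,1)$. Take a smooth compactly supported function $0\le\vartheta\le1$ equal to one on $B(0,2)$, and let $f=\vartheta H+(1-\vartheta)|x|^2\mathbf 1$. Then $f\in\mathcal F^2$, $f(x)\ge|x_1|\mathbf 1$ and $\inf_{x_2}f(0,x_2)=0$. So both operators $y\mapsto\pm y\mathbf 1$ solve $(\mathrm D_0)$.

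(*iii*)$\Rightarrow$(*i*). By Theorems 2.2 and 4.1, we need only consider $m=1$, $d=n-1\ge2$ and an integer $s=1+d/p$. The operator $\varphi$ exists by Theorem 2.1. Choose coordinates $x=(x_1,x')$ with $Sx=x_1$, and fix $y$. The one-sided derivatives of $\varphi$ at $y$ exist in norm, by monotone convergence. Let $T\in Z$ be their mean and $D\ge0$ their difference. Then
$$\tilde f(x):=f(x)-\varphi(y)-(x_1-y)T\ge\tfrac12|x_1-y|D.\tag{4.3}$$
We must prove that $D=0$.

Fix a measure $\zeta$ on $R^d$ as in Lemma 4.1, with a smooth density. For $J\ge1$ and $0<\varepsilon\le1$ put $\tau_j=\varepsilon2^{-j}$ and
$$Uw=\sum_{j=1}^J2^j(\zeta_j*w-w)+\frac12\sum_{j=1}^J2^j\zeta_j*\Delta_{(\tau_j,0)}w,$$
the convolutions being taken in $x'$. Thus the total coefficient of $2^j$ is the mean of $w(x_1\pm\tau_j,x'-2^{-j}v)$, over the two signs and with respect to $\zeta(dv)$, minus $w(x)$. The map $U$ annihilates affine operators, and $Uq$ is a constant of norm $O(1)$.

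We claim that, with a constant independent of $J$ and $\varepsilon$,
$$[Ug]_{\{x_1=y\}}\lesssim J^{1-1/p}+\varepsilon^2J.\tag{4.4}$$
The first sum is estimated by Lemma 4.1 in $R^d$. For the second it suffices to show that $[\zeta_j*w_\tau]\lesssim2^j$, where $w_\tau=\tau^{-2}\Delta_{(\tau,0)}g(y,\cdot)$ and $0<\tau\le1$.

If $s=2$, the operators $w_\tau$ are uniformly bounded and $\|\zeta_j\|_{p'}\lesssim2^{jd/p}=2^j$, so (4.1) applies. If $s>2$, they are bounded in the norm $|\cdot|_{s-2}$, and we use (4.2) in $R^d$ with $l=s-2$. The kernels are locally integrable and homogeneous of degree $-1-d/p'$. Hence $\zeta*k_\beta\in L^{p'}$ and $\|\zeta_j*k_\beta\|_{p'}\lesssim2^j$. Now (4.1) gives the bound for the mollifications of $w_\tau$, and also permits the passage to the limit. This proves (4.4).

Next, for every real $a$,
$$[g(x)-g(a,x')]_{\{|x_1-a|\le\delta\}}\to0\qquad(\delta\downarrow0).$$
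For $p>1$ this follows from (2.1), since $s>n/p$ and $[\partial_1G_i]<\infty$. For $p=1$ we have $s=n$. The corresponding quantity for $G_i$ is at most $\int_{|x_1-a|\le\delta}\|\partial_1\cdots\partial_nG_i\|\lesssim\delta$. This bound passes to the finite suprema for $g$, and then to the whole supremum in $L^1$.

Apply this at the finitely many levels $a=y$ and $a=y\pm\tau_j$. We find $\delta>0$ and $z\ge0$ such that
$$Uf(x)\le z\quad\text{for }|x_1-y|\le\delta,\qquad\|z\|\lesssim J^{1-1/p}+\varepsilon^2J.$$
On the other hand, (4.3) gives $Uf=U\tilde f\ge\frac12\varepsilon JD-2^{J+1}\tilde f$. Hence $\tilde f\ge e:=2^{-J-1}(\frac12\varepsilon JD-z)^+$ for $|x_1-y|\le\delta$, while $\tilde f\ge\delta D/2$ elsewhere. Thus $\tilde f\ge e\wedge(\delta D/2)$ on $R^n$.

The maximality of $\varphi$, applied at $y$, gives $e\wedge(\delta D/2)=0$. Since $e$ is dominated by a multiple of $D$, it follows that $e=0$. Therefore
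$$\|D\|\lesssim\varepsilon^{-1}J^{-1/p}+\varepsilon.$$
Letting $J\to\infty$ and then $\varepsilon\downarrow0$, we obtain $D=0$. ∎

Theorems 3.1, 3.2 and 4.2, with $u(N)=N^{1/p}$, give the table of the Introduction. For example, let $Z=L^2(0,1)$. On $R^4$ our objectives of class $C^{2,1}$ always have continuously differentiable hulls, whereas on $R^5$ even the class $C^{3,1/2}$ does not suffice.

*Remark 4.1.* The factor $J^{1-1/p}$ in Lemma 4.1 is the one in the almost Lipschitz estimate of Brezis and Wainger [3] for scalar functions of critical Sobolev smoothness. In Theorem 4.1, convexity and Lemma 1.1 allow us to divide it by $J$, which turns growth into decay.

*Remark 4.2.* In Theorem 4.1, $p$-convexity cannot be replaced by $u(N)=O(N^{1/p})$. This bound holds in $L^{p,\infty}(Q)$ for $1<p<\infty$. Let $m\ge2$ and consider in this space the operator $f(x)(\xi)=F_\xi(x)$ from the preceding proof. The argument for (3.4) bounds the $|\cdot|_{1+n/p}$ norm of the series by a constant times $\sup_x\big\||x-\cdot|^{-n/p}\big\|_{p,\infty}<\infty$. So $f\in\mathcal F^{1+n/p}$, although $(\mathrm D_0)$ has several solutions.

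*Remark 4.3.* Theorem 4.2 does not carry over to $\ell^p$, which has the same function $u$. If $s>1$ and $\varphi$ exists, its coordinates are differentiable by the scalar case of Theorem 2.2. Then $\tau^{-1}\Delta_{\tau h}\varphi(y)$ decreases to zero in each coordinate as $\tau\downarrow0$, and hence in norm, so $\varphi$ is Gâteaux differentiable and the dual solution is unique. Thus $u$ determines the Hölder stability of the dual solution, but not its uniqueness.

**REFERENCES**

1. Benoist, J., Hiriart-Urruty, J.-B. — *What is the subdifferential of the closed convex hull of a function?*, SIAM J. Math. Anal. 27 (1996), 1661–1679
2. Borwein, J.M. — *Continuity and differentiability properties of convex operators*, Proc. London Math. Soc. (3) 44 (1982), 420–444
3. Brezis, H., Wainger, S. — *A note on limiting cases of Sobolev embeddings and convolution inequalities*, Comm. Partial Differential Equations 5 (1980), 773–789
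4. De Philippis, G., Figalli, A. — *Optimal regularity of the convex envelope*, Trans. Amer. Math. Soc. 367 (2015), 4407–4422
5. Griewank, A., Rabier, P.J. — *On the smoothness of convex envelopes*, Trans. Amer. Math. Soc. 322 (1990), 691–709
6. Kirchheim, B., Kristensen, J. — *Differentiability of convex envelopes*, C. R. Acad. Sci. Paris Sér. I Math. 333 (2001), 725–728
7. Kirov, N.K. — *Generic Fréchet differentiability of convex operators*, Proc. Amer. Math. Soc. 94 (1985), 97–102
8. Lindenstrauss, J., Tzafriri, L. — *Classical Banach Spaces II. Function Spaces*, Springer-Verlag, 1979
9. Talagrand, M. — *Sample boundedness of stochastic processes under increment conditions*, Ann. Probab. 18 (1990), 1–49
10. Veselý, L., Zajíček, L. — *On differentiability of convex operators*, J. Math. Anal. Appl. 402 (2013), 12–22
11. Zălinescu, C. — *Duality for vectorial nonconvex optimization by convexification and applications*, An. Şt. Univ. „Al. I. Cuza" Iaşi, s. I a Mat. 29 (1983), f. 3
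12. Zowe, J. — *Sandwich theorems for convex operators with values in an ordered vector space*, J. Math. Anal. Appl. 66 (1978), 282–296
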